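# Tracy–Widom fluctuations for random quantum circuits near the light cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the out-of-time-order correlator in a single realization of a one-dimensional random quantum circuit. The local dimension is fixed, and the gates are i.i.d. with any law that has a bounded density with respect to Haar measure. In light-cone coordinates $(N,n)$, with $n\to\infty$ and $n\le N^\alpha$ for some $\alpha<3/7$, we prove that the logarithm of the correlator has GUE Tracy–Widom fluctuations and converges as a field to the directed landscape. The method also gives the Tracy–Widom law in thin rectangles for directed polymers with arbitrary complex phases, when the log-moduli of the weights are i.i.d. with a bounded density and enough moments.

## 1. Introduction

We establish KPZ universality near the light cone for a class of interacting quantum systems that includes the Haar random circuit on qubits. Our starting point is the theorem of Auffinger, Baik and Corwin [ABC] on directed polymers in thin rectangles. In a quantum circuit, the gates that link two nearly light-like separated points form a thin rectangle. A sum of positive weights over paths is then replaced by a sum of interfering amplitudes over many-body histories. We show that the Tracy–Widom limit survives.

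**Definition 1.1.** Fix $q\ge2$ and place a copy of $\mathbb C^q$ at each site of $\mathbb Z$. Let $U_{ij}$, $i,j\in\mathbb Z$, be i.i.d. elements of $U(q^2)$ whose law has a bounded density with respect to Haar measure. The *brickwork circuit* applies $U_{ij}$ to the sites $i-j$ and $i-j+1$ at time step $i+j-1$.

Fix operators $O,O'$ on $\mathbb C^q\otimes\mathbb C^q$ that are not multiples of the identity. Let $z=(i,j)\le z'=(i',j')$ coordinatewise. Let $O$ act on the sites of gate $z$ and $O'$ on those of gate $z'$, and let $\mathcal U$ be the evolution through the steps $i+j-1,\dots,i'+j'-1$. The *out-of-time-order correlator* is
$$\mathcal C(z;z')=\tau\big([\mathcal UO\mathcal U^*,O']^*\,[\mathcal UO\mathcal U^*,O']\big),$$
where $\tau$ is the normalized trace. We write $\mathcal C_{N,n}=\mathcal C((1,1);(N,n))$.

**Remark 1.2.** Single-site observables are included. In $\mathcal C_{N,n}$ the observables are separated by time $N+n-1$ and distance $N-n$. The edge of the light cone is $n=1$, so $n$ measures the depth inside the cone.

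Let $\lambda_n$ be the top eigenvalue of an $n\times n$ GUE matrix, normalized so that $n^{1/6}(\lambda_n-2\sqrt n)$ converges to the Tracy–Widom law $F_{\rm GUE}$ [TW].

**Theorem 1.3.** *For the circuit of Definition 1.1 there are constants $\gamma<0$ and $\sigma>0$, depending only on the gate law, with the following properties as $N\to\infty$.*

*(a) If $n\to\infty$ and $n\le N^\alpha$ for some $\alpha<3/7$, then for every $x\in\mathbb R$,*
$$\mathbb P\left(\frac{\log\mathcal C_{N,n}-\gamma N-2\sigma\sqrt{Nn}}{\sigma\sqrt N\,n^{-1/6}}\le x\right)\to F_{\rm GUE}(x).$$

*(b) In the same regime, put $z(x,s)=(\lceil Ns+2xNn^{-1/3}\rceil,\lfloor ns\rfloor)$. The field*
$$\frac{\log\mathcal C(z(x,s);z(y,t))-\gamma N\big(t-s+2(y-x)n^{-1/3}\big)-2\sigma\sqrt{Nn}\,\big(t-s+(y-x)n^{-1/3}\big)}{\sigma\sqrt N\,n^{-1/6}}$$
*converges in law to the directed landscape $\mathcal L(x,s;y,t)$ of [DOV], uniformly on compact subsets of $\{s<t\}$.*

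*(c) For fixed $n$, the variable $(\log\mathcal C_{N,n}-\gamma N)/(\sigma\sqrt N)$ converges in law to $\lambda_n$.*

*(d) For every $\delta>0$ there is $C$ such that, for all $\epsilon\in(0,1]$,*
$$\limsup_{N\to\infty}\ \mathbb E\Big|\tfrac1N\log\mathcal C_{N,\lfloor\epsilon N\rfloor}-\gamma-2\sigma\sqrt\epsilon\Big|\le C\epsilon^{1-\delta}.$$

**Remark 1.4.** For Haar gates the mean of the correlator is known exactly [NVH, KRPS]. In particular $\mathbb E\,\mathcal C_{N,1}$ is a constant multiple of $(q^2/(q^2+1))^N$. Part (c) and Markov's inequality then force $\gamma<\log(q^2/(q^2+1))$. Thus a typical circuit is exponentially far from the average.

Part (d) shows that the typical decay rate along a ray, the velocity-dependent Lyapunov exponent of [KHN], has a square-root singularity at the light cone. For the mean, the corresponding correction is $O(\epsilon\log(1/\epsilon))$.

Some hypothesis on the gate law is needed. Uniform Clifford gates on qubits give the same mean as Haar gates, but for Pauli observables their correlator takes only the values $0$ and $4$.

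The exponent $3/7$ is the one obtained for scalar weights with all moments in [BM, ABC]. We do not prove Tracy–Widom fluctuations along a fixed ray, where our only result is (d).

Universality in thin rectangles was first proved for last passage percolation, by Baik and Suidan [BS] and by Bodineau and Martin [BM]. It was extended to polymers in [ABC], to the directed landscape in [MZ], and to random walks in random environment in [GRSZ]. All these models are maxima or positive sums over paths, so a single path gives a lower bound.

For random circuits, KPZ fluctuations of the entanglement entropy were predicted in [NRVH], with an exact mapping in the limit $q\to\infty$. Nahum, Vijay and Haah [NVH] conjectured that the operator front in a single one-dimensional circuit obeys a diffusion equation with random drift. By analogy with [BC], this suggests Tracy–Widom fluctuations far ahead of the front, which Theorem 1.3 confirms near the light cone. The Tracy–Widom law also appears in [NVH] for a different reason, as the profile of the *mean* correlator in two space dimensions. Typical and average two-point functions are compared in [NRVZ]. Recent work on circuit-to-circuit fluctuations includes variance lower bounds [MMMO] and a study of the front [SWKSK]. To our knowledge, no Tracy–Widom limit had been proved for such fluctuations in a Haar circuit at fixed $q$.

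We give two further results. The first concerns von Neumann entropy. Restrict the circuit to a finite interval $\Lambda\supset\{1-n,\dots,N\}$ and to the steps $1,\dots,N+n-1$. Apply it to one half of a maximally entangled state, which gives a pure state of input and output copies of $\Lambda$. Let $\mathsf a$ be the input site $0$ and $\mathsf a'$ the other inputs. Let $\mathsf b$ be the output site $N-n+1$ and $\mathsf b'$ the other outputs. With $H$ denoting entropy, the Hayden–Preskill mutual information [HP] is
$$\mathcal I_{N,n}=H(\mathsf a)+H(\mathsf a'\mathsf b)-H(\mathsf a\mathsf a'\mathsf b).$$

**Corollary 1.5.** *Parts (a) and (c) of Theorem 1.3 hold for $\mathcal I_{N,n}$ in place of $\mathcal C_{N,n}$, with the same hypotheses and constants.*

The second result concerns interfering directed paths, a model of hopping conduction [NSS, MKSW].

**Theorem 1.6.** *Let $W_z$, $z\in\mathbb N^2$, be i.i.d. with mean $0$, variance $1$, a bounded density and a finite moment of order $r>2$. Let $\theta_z:\mathbb R\to\mathbb R$ be arbitrary measurable functions, let $\beta>0$, and set*
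$$Z_{N,n}=\sum_\pi\prod_{z\in\pi}e^{\beta W_z+\mathrm i\theta_z(W_z)},$$
*where $\pi$ runs over up-right paths from $(1,1)$ to $(N,n)$. If $n=\lfloor N^\alpha\rfloor$ with $0<\alpha<\frac37(1-\frac2r)$, then $(\log|Z_{N,n}|-2\beta\sqrt{Nn})/(\beta\sqrt N n^{-1/6})$ converges in law to $F_{\rm GUE}$.*

This covers complex inverse temperatures with positive real part. By conditioning, it also covers any random signs or phases independent of $W$.

The new step in our proofs is a lower bound that replaces positivity. A path in a rectangle with $n$ rows is determined by at most $2n$ corners. Averaging only the gates at these corners removes enough interference to recover the weight of the path, up to a factor $e^{O(n)}$. The correlator has bounded degree in each gate, so a negative moment estimate undoes the averaging at a similar cost. This estimate is strong enough to be summed over all paths.

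To state the resulting comparison we introduce two last passage problems.

**Definition 1.7.** Let $\mathcal H$ be the space of $q\times q$ matrices with inner product $\tau(X^*Y)$. Call the identity matrix the *vacuum* $\Omega$. Let $\mathcal V=\Omega^\perp$, let $P$ be the projection onto $\mathcal V$, and let $d=q^2-1$. Fix a Hermitian orthonormal basis $e_0=\Omega,e_1,\dots,e_d$.

For $G\in U(q^2)$, the map $R_GX=GXG^*$ is a unitary on $\mathcal H\otimes\mathcal H$ that fixes $\Omega\otimes\Omega$. Define operators $K^a_G$ on $\mathcal V$, and a map $\Phi_G$ on $\operatorname{End}\mathcal V$, by
$$(P\otimes1)R_G(X\otimes\Omega)=\sum_{a=0}^dK_G^aX\otimes e_a,\qquad \Phi_G(\rho)=\sum_{a=0}^dK_G^a\rho\,(K_G^a)^*.$$
The map $\Phi_G$ is completely positive and does not increase the trace of positive operators. Put $G_{ij}=\mathrm{SWAP}\cdot U_{ij}$ and $\Phi_{ij}=\Phi_{G_{ij}}$. For integers $s\le t$ set
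$$p_j(s,t)=\operatorname{tr}\Phi_{t-1,j}\cdots\Phi_{s+1,j}(P/d),$$
which equals $1$ when $t\le s+1$.

An up-right path $\pi$ from $z=(i,j)$ to $z'=(i',j')$ is given by integers $i=t_{j-1}\le\dots\le t_{j'}=i'$. It occupies the columns $t_{h-1},\dots,t_h$ of row $h$. Set
$$w(\pi)=\prod_{h=j}^{j'}p_h(t_{h-1},t_h),\qquad M(z;z')=\max_\pi w(\pi).$$
For independent standard Brownian motions $B^h$, set
$$L(z;z')=\sup\sum_{h=j}^{j'}\big(B^h(s_h)-B^h(s_{h-1})\big),$$
where the supremum is over real numbers $i=s_{j-1}\le\dots\le s_{j'}=i'$.

Section 2 establishes the next two estimates. In both, $1\le n\le N$ are arbitrary, the maximum is over lattice points $z=(i,j)\le z'=(i',j')$ in $[1,N]\times[1,n]$, and $C$ does not depend on $N$ or $n$.

**Proposition 1.8.** *Almost surely $\mathcal C(z;z')$ and $M(z;z')$ are positive, and*
$$\mathbb E\max_{z\le z'}\big|\log\mathcal C(z;z')-\log M(z;z')\big|\le Cn\log(2N/n).$$

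**Proposition 1.9.** *There are $\gamma<0$ and $\sigma>0$, depending only on the gate law, such that for each $\delta>0$ the gates and the Brownian motions can be coupled with*
$$\mathbb E\max_{z\le z'}\big|\log M(z;z')-\gamma(i'-i)-\sigma L(z;z')\big|\le C_\delta\, n(N/n)^\delta.$$

*Proof of Theorem 1.3.* The propositions give
$$\mathbb E\max_{z\le z'}\big|\log\mathcal C(z;z')-\gamma(i'-i)-\sigma L(z;z')\big|\le C_\delta\, n(N/n)^\delta.\tag{1}$$
By [Bar, GTW], $L((1,1);(N,n))$ has the law of $\sqrt{N-1}\,\lambda_n$. If $n\le N^\alpha$ with $\alpha<3/7$ and $\delta$ is small, the right side of (1) is $o(\sqrt Nn^{-1/6})$. This proves (a) and (c). Part (d) follows on dividing (1) by $N$, since $\lambda_n/\sqrt n\to2$ in $L^1$.

For (b), let $\hat z(x,s)$ be $z(x,s)$ without the rounding of the first coordinate. After Brownian scaling, the convergence theorem of [DOV] states that
$$N^{-1/2}n^{1/6}\Big(L(\hat z(x,s);\hat z(y,t))-2\sqrt{Nn}\,\big(t-s+(y-x)n^{-1/3}\big)\Big)$$
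converges in law to $\mathcal L$, uniformly on compact sets. For a given compact set, all endpoints lie in a translate of a rectangle with sides $KN$ and $Kn$, with $K$ fixed. We apply (1) to that rectangle.

A path with unrounded endpoints becomes one with rounded endpoints, and conversely, by moving each $s_h$ by at most $1$. Rounding therefore changes $L$ by at most $2Kn$ times the largest oscillation of the Brownian motions on a unit interval in the rectangle. This has mean $O(n\sqrt{\log N})$, which is negligible. ∎

## 2. Proofs

The $G_{ij}$ are i.i.d., and their law $\nu$ has a bounded density with respect to Haar measure. A *polynomial* in a gate means a polynomial in the real and imaginary parts of its entries. Since $U(q^2)$ is connected, a polynomial in finitely many gates either vanishes identically or vanishes only on a null set. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

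### 2.1. Proof of Proposition 1.8

We first rewrite the correlator. By translation take $z=(1,1)$ and $z'=(N,n)$, where for now $N,n\ge1$ are unrelated. Subtracting a scalar and rescaling, we assume that $\tau(O)=0$ and $\tau(O^*O)=1$.

Gates with $i<1$ or $j<1$ act where the evolving operator is the identity. Gates with $i>N$ or $j>n$ can be applied last, and they commute with $O'$. Hence only the gates in $[1,N]\times[1,n]$ matter.

The right output of gate $(i,j)$ is the left input of $(i+1,j)$, and its left output is the right input of $(i,j+1)$. Introduce registers $\mathsf r_1,\dots,\mathsf r_n$ for the rows and $\mathsf c_1,\dots,\mathsf c_N$ for the columns, each a copy of $\mathcal H$. Because of the swap in $G_{ij}$, gate $(i,j)$ acts as $R_{ij}=R_{G_{ij}}$ on $(\mathsf r_j,\mathsf c_i)$. The gates may be applied column by column or row by row.

Let $\psi$ be the unit vector with $O$ in $(\mathsf r_1,\mathsf c_1)$ and $\Omega$ elsewhere, and let $T_i=R_{in}\cdots R_{i1}$. Then
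$$\mathcal C_{N,n}=\big\|A^{1/2}T_N\cdots T_1\psi\big\|^2.\tag{2}$$
Here $A$ acts on $(\mathsf r_n,\mathsf c_N)$ and equals $(\operatorname{ad}O')^*\operatorname{ad}O'$, with the two factors exchanged. Thus $A\ge0$, $A\neq0$ and $A(\Omega\otimes\Omega)=0$.

Each $p_j(s,t)$ is a polynomial that equals $1$ when all $G_{ij}$ are the identity. Hence every $w(\pi)$ is almost surely positive.

**Lemma 2.1.** *For all values of the gates,*
$$\mathcal C_{N,n}\le\|A\|\,d^n\binom{N+n-2}{n-1}^2M((1,1);(N,n)).$$

*Proof.* For $k\le n$, let $\Pi_k$ project onto the vectors with $\mathsf r_1,\dots,\mathsf r_{k-1}$ in the vacuum and $\mathsf r_k$ in $\mathcal V$. Let $\Pi_{n+1}$ project all row registers onto the vacuum. These projections sum to the identity. Insert this sum after each of $T_1,\dots,T_{N-1}$ in (2).

For $i\ge2$, the register $\mathsf c_i$ is in the vacuum before $T_i$ acts. If $\mathsf r_1,\dots,\mathsf r_{k-1}$ are also in the vacuum, the first $k-1$ gates of $T_i$ do nothing, and the others do not touch these registers. So the index $k$ cannot decrease, and terms that reach $n+1$ are annihilated by $A$. Therefore
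$$\mathcal C_{N,n}^{1/2}\le\|A\|^{1/2}\sum_{k_1\le\dots\le k_{N-1}\le n}\big\|\Pi_{k_{N-1}}T_{N-1}\cdots\Pi_{k_1}T_1\psi\big\|.$$
A sequence $(k_i)$ corresponds to the path $\pi$ whose horizontal edges go from $(i,k_i)$ to $(i+1,k_i)$.

Suppose that $t_{j-1}<i<t_j$, that is, $k_{i-1}=k_i=j$. Then $\mathsf c_i$ reaches gate $(i,j)$ in the vacuum. The later gates of the column are unitaries that commute with $\Pi_j$ and do not act on $\mathsf r_j$. Hence $\Pi_jT_i$ transforms the reduced density matrix of $\mathsf r_j$ by $\Phi_{ij}$.

A positive operator $\rho$ on $\mathcal V$ satisfies $\rho\le(\operatorname{tr}\rho)P$. So these steps in row $j$ multiply the squared norm by at most $d\,p_j(t_{j-1},t_j)$. No other step increases the norm. Each term is thus at most $(d^nw(\pi))^{1/2}$, and there are $\binom{N+n-2}{n-1}$ terms. ∎

The *corners* of $\pi$ are its first and last sites in each row. There are at most $2n$ of them, and $w(\pi)$ does not depend on their gates.

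**Lemma 2.2.** *Let $\pi$ go from $(1,1)$ to $(N,n)$. Let $\overline{\mathcal C}_\pi$ be the Haar average of $\mathcal C_{N,n}$ over the corner gates of $\pi$, with all other gates fixed. Then*
$$\overline{\mathcal C}_\pi\ge\frac{\operatorname{tr}A}{q^4-1}\,(q^2+1)^{-2n}\,w(\pi).$$

*Proof.* We evolve the density matrix $\psi\psi^*$. Put $D=q^4-1$, let $\omega$ project onto $\Omega$, and let $Q=1-\omega\otimes\omega$. The ranges of $\omega\otimes\omega$ and $Q$ carry the trivial and adjoint representations of $U(q^2)$, which are irreducible and inequivalent. By Schur's lemma, the Haar average of $\rho\mapsto R_G\rho R_G^*$ is
$$\rho\mapsto\operatorname{tr}\big((\omega\otimes\omega)\rho\big)\,\omega\otimes\omega+\operatorname{tr}(Q\rho)\,Q/D.$$
For a projection $Q'\le Q$, this map exceeds $\rho\mapsto\operatorname{tr}(Q\rho)\,Q'/D$ by a completely positive map. We therefore get a lower bound by using the smaller map at each corner, with
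$$Q'=\begin{cases}P\otimes\omega&\text{if $\pi$ leaves the corner to the right,}\\ \omega\otimes P&\text{if $\pi$ leaves it upwards,}\\ Q&\text{at }(N,n).\end{cases}$$

Apply the gates row by row. We claim that after row $j<n$, the unnormalized density matrix is supported on vectors with $\mathsf c_{t_j}$ in $\mathcal V$ and $\mathsf c_i$ in the vacuum for $i>t_j$. We prove this by induction and compute the trace along the way.

In row $j$, the gates with $i<t_{j-1}$ preserve the trace and do not touch $\mathsf c_i$ for $i\ge t_{j-1}$. So the input to the corner $(t_{j-1},j)$ lies in the range of $Q$. For $j=1$ the same holds because $O$ is traceless.

Suppose that $t_j>t_{j-1}$. The first corner multiplies the trace by $d/D$ and puts $\mathsf r_j$ in the state $P/d$. The following gates receive vacuum columns. Since they fix $\Omega\otimes\Omega$, the compression to $\mathcal V$ of the reduced density matrix of $\mathsf r_j$ evolves by the maps $\Phi_{ij}$. The corner $(t_j,j)$ also receives a vacuum column, so there $Q$ tests whether $\mathsf r_j$ is in $\mathcal V$. This corner multiplies the trace by $(d/D)\,p_j(t_{j-1},t_j)$. It leaves $\mathsf r_j$ in the vacuum and $\mathsf c_{t_j}$ in $\mathcal V$, and the rest of the row does nothing.

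If $t_j=t_{j-1}$, the single corner multiplies the trace by $d/D$ and has the same output, while $p_j=1$. This proves the claim.

The last row is treated in the same way. Its final corner outputs $Q/D$, which is paired with $A$, so the last factor $d/D$ becomes $(\operatorname{tr}A)/D$. Since $d/D=1/(q^2+1)$, the lemma follows. ∎

The next lemma removes the averaging. Its use of a small moment is in the spirit of the fractional moment method [AM]. What matters is that the exponent does not depend on the number of gates.

**Lemma 2.3.** *For each $k$ there are $\chi>0$ and $C$ with the following property. Let $G_1,\dots,G_m$ be independent with law $\nu$. Let $F(G_1,\dots,G_m)\ge0$ be a polynomial of degree at most $k$ in each gate, with Haar average $\overline F>0$. Then $\mathbb E(\overline F/F)^\chi\le C^m$.*

*Proof.* We first show that every nonzero real polynomial $f$ of degree at most $k$ in one gate satisfies
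$$\int|f|^{-\chi}\,d\nu\le C(\sup|f|)^{-\chi}.\tag{3}$$
Cover $U(q^2)$ by finitely many charts $Y\mapsto G_0(1+\mathrm iY)(1-\mathrm iY)^{-1}$, where $Y$ lies in the unit ball $\mathbb B$ of Hermitian matrices. In each chart $\nu$ has a bounded Lebesgue density. Also $f=g(Y)/\det(1+Y^2)^k$, where $g$ is a polynomial of degree at most some $k'=k'(k,q)$.

The map $f\mapsto\sup_{\mathbb B}|g|$ is a norm on a finite-dimensional space, so it is comparable to $\sup|f|$. The multivariate Remez inequality [BG] gives
$$\operatorname{Leb}\{Y\in\mathbb B:|g(Y)|\le u\sup\nolimits_{\mathbb B}|g|\}\le Cu^{1/k'},\qquad u>0.$$
This proves (3) with $\chi=1/(2k')$.

Let $F_l$ be the Haar average of $F$ over $G_{l+1},\dots,G_m$, so that $F_0=\overline F$ and $F_m=F$. Each $F_l$ is almost surely positive. As a function of $G_l$, it is a polynomial of degree at most $k$ whose supremum is at least $F_{l-1}$. By (3),
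$$\mathbb E\big[(F_{l-1}/F_l)^\chi\mid G_1,\dots,G_{l-1}\big]\le C.$$
Successive conditioning completes the proof. ∎

We now finish the proof of the proposition, with $n\le N$. Let $\mathcal N$ be the number of up-right paths in the rectangle, with arbitrary endpoints. Then $\mathcal N\le(Nn)^2\binom{N+n}n$, so
$$\log\mathcal N\le Cn\log(2N/n).$$
Lemma 2.1, applied to every subrectangle, gives $\log\mathcal C-\log M\le Cn\log(2N/n)$ for all endpoints.

For the other direction, let $\mathcal C_\pi$ be the correlator between the endpoints of $\pi$. It has degree at most $4$ in each gate. Condition on the gates that are not corners of $\pi$. Lemmas 2.2 and 2.3 then give $\mathbb E(w(\pi)/\mathcal C_\pi)^\chi\le C^n$. By Jensen's inequality,
$$\mathbb E\max_\pi\log^+\frac{w(\pi)}{\mathcal C_\pi}\le\frac1\chi\,\mathbb E\log\Big(1+\sum_\pi\Big(\frac{w(\pi)}{\mathcal C_\pi}\Big)^\chi\Big)\le\frac1\chi\log(1+\mathcal NC^n).\tag{4}$$
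This proves Proposition 1.8. ∎

### 2.2. Proof of Proposition 1.9

We begin with a single row and drop its index. For an integer interval $I=[a,b]$ write $\Phi_I=\Phi_b\cdots\Phi_a$ and $p(I)=\operatorname{tr}\Phi_I(P/d)$. The empty interval gives the identity map. A *state* is a positive operator on $\mathcal V$ of trace one.

Limit theorems for products of random positive maps are known; see [Hen, MS, PS]. We use the same projective contraction method. We must also verify strict positivity, show that the variance is nonzero, and obtain a strong approximation.

**Lemma 2.4.** *There are an integer $k_0$ and variables $\kappa_i=\kappa(G_i,\dots,G_{i+k_0-1})$, almost surely in $(0,1]$, such that $\eta_i=-\log\kappa_i$ has all moments and every state $\rho$ satisfies*
$$\kappa_iP\le\Phi_{[i,i+k_0-1]}\rho\le P.\tag{5}$$
*Moreover, for every nonempty interval $I$ starting at $i$,*
$$\operatorname{tr}\Phi_i\rho\ge\kappa_i,\qquad \kappa_i\,p(I)\le\operatorname{tr}\Phi_I\rho\le d\,p(I).\tag{6}$$

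*Proof.* The Lie algebra $\mathcal V=\mathfrak{sl}_q(\mathbb C)$ is simple. By Burnside's theorem, the words of some length $k_0$ in $1,\operatorname{ad}e_1,\dots,\operatorname{ad}e_d$ span $\operatorname{End}\mathcal V$.

Take $G=\exp(\mathrm i\epsilon\sum_{a\ge1}e_a\otimes e_a)$. As $\epsilon\to0$ we have $K_G^0\to1$, and $(\mathrm i\epsilon)^{-1}K_G^a\to\operatorname{ad}e_a$ for $a\geq 1$. So for small $\epsilon\ne0$ the words of length $k_0$ in the $K^a_G$ also span.

For general gates put $K^{\mathbf a}=K^{a_{k_0}}_{G_{k_0}}\cdots K^{a_1}_{G_1}$. On $\operatorname{End}\mathcal V$, with the Hilbert–Schmidt inner product, consider the positive operator
$$J=\sum_{\mathbf a}|K^{\mathbf a}\rangle\langle K^{\mathbf a}|.$$
The example shows that the nonnegative polynomial $\det J$ is not identically zero. By Lemma 2.3 it has a finite negative moment.

Let $\kappa$ be the smallest eigenvalue of $J$. Since $\operatorname{tr}J=\operatorname{tr}\Phi_{[1,k_0]}P\le d$, we have $\kappa\ge d^{-d^2}\det J$. For unit vectors $x,y\in\mathcal V$,
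$$\langle x,\Phi_{[1,k_0]}(yy^*)x\rangle=\langle xy^*,J(xy^*)\rangle\ge\kappa.$$
This gives the lower bound in (5). The upper bound holds because the trace is at most one. It follows that $\kappa\le1$ and that $\eta_i$ has all moments.

The upper bound in (6) follows from $\rho\le P$. If $|I|\le k_0$, then $\operatorname{tr}\Phi_I\rho\ge\operatorname{tr}\Phi_{[i,i+k_0-1]}\rho\ge\kappa_i\ge\kappa_ip(I)$. For longer $I$, apply the remaining maps to the inequality
$$\Phi_{[i,i+k_0-1]}\rho\ge\kappa_i\Phi_{[i,i+k_0-1]}(P/d),$$
which follows from (5). ∎

Write $\Phi\cdot\rho=\Phi\rho/\operatorname{tr}\Phi\rho$. Hilbert's projective metric is
$$\mathfrak h(\rho,\rho')=\inf\{\log(b/a):a,b>0,\ a\rho'\le\rho\le b\rho'\}.$$
States at distance at most $h$ satisfy $e^{-h}\rho'\le\rho\le e^h\rho'$. Positive maps do not increase $\mathfrak h$. By Birkhoff's theorem [Bir], a positive map whose image has diameter $h$ contracts $\mathfrak h$ by the factor $\tanh(h/4)$.

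The map in (5) has image of diameter at most $2\eta_i$, and $\tanh(\eta_i/2)\le1-\kappa_i$. So for $l\ge k_0$ the image of $\Phi_{[1,l]}$ has diameter at most
$$2\eta_1\prod_{h=1}^{\lfloor l/k_0\rfloor-1}(1-\kappa_{hk_0+1}).$$
The factors are independent, so this bound decays exponentially in every $L^r$, $r<\infty$.

Consequently the nested compact sets $\{\Phi_{[i-l,i]}\cdot\rho:\rho\text{ a state}\}$ almost surely shrink to a point $\rho_i$. The sequence $(\rho_i)$ is stationary, $\rho_i$ depends only on the gates up to $i$, and $\rho_i=\Phi_i\cdot\rho_{i-1}$. By (5), $\rho_i$ is positive definite. Define
$$X_i=\log\operatorname{tr}\Phi_i\rho_{i-1},\qquad X_i^{(l)}(\rho)=\log\operatorname{tr}\Phi_i\big(\Phi_{[i-l,i-1]}\cdot\rho\big),\quad l\ge0.$$
These variables lie in $[-\eta_i,0]$. The diameter bound gives
$$\Delta_{i,l}:=\sup_\rho|X_i^{(l)}(\rho)-X_i|,\qquad\|\Delta_{i,l}\|_r\le C_re^{-c_rl}.\tag{7}$$

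Set $\gamma=\mathbb EX_1$ and $S_k=\sum_{i=1}^k(X_i-\gamma)$. Telescoping shows that for $0\le a\le b$,
$$\big|\log p([a+1,b])-\gamma(b-a)-(S_b-S_a)\big|\le\zeta_a:=\sum_{l\ge0}\Delta_{a+1+l,\,l}.\tag{8}$$
The $\zeta_a$ are identically distributed and have all moments.

**Lemma 2.5.** *The limit $\sigma=\lim_kk^{-1/2}\|S_k\|_2$ exists and is positive, and $\gamma<0$.*

*Proof.* By (7), the limit
$$u(\rho)=\lim_k\mathbb E\big[\log\operatorname{tr}\Phi_{[1,k]}\rho-\gamma k\big]$$
exists uniformly over states and is bounded. It satisfies $u(\rho)=\mathbb E[\log\operatorname{tr}\Phi_1\rho-\gamma+u(\Phi_1\cdot\rho)]$. Hence $S_k+u(\rho_k)-u(\rho_0)$ is a martingale with stationary increments. The limit $\sigma$ exists and is the standard deviation of one increment.

Suppose that $\sigma=0$. Then almost surely $|\log\operatorname{tr}\Phi_{[1,k]}\rho_0-\gamma k|\le2\sup|u|$ for all $k$. The state $\rho_0$ is independent of $G_1,G_2,\dots$. By Fubini's theorem there is a fixed positive definite state $\rho$ such that almost surely
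$$C^{-1}e^{\gamma k}\le\operatorname{tr}\Phi_{G_k}\cdots\Phi_{G_1}\rho\le Ce^{\gamma k}\qquad\text{for all }k.$$
By continuity this holds for all $G_1,\dots,G_k$ in the support of $\nu$.

Take all the gates equal to one such $G$. Since $\Phi_G$ is positive and $\rho$ is positive definite, $\operatorname{tr}\Phi_G^k\rho$ is comparable to $\|\Phi_G^k\|$. So $\Phi_G$ has spectral radius $e^\gamma$. By the Perron–Frobenius theorem for cones, $e^\gamma$ is an eigenvalue.

Thus the polynomial $G\mapsto\det(e^\gamma-\Phi_G)$ vanishes on a set of positive Haar measure, and hence everywhere. This is impossible, because $\Phi_{\rm SWAP}=0$. Therefore $\sigma>0$. Finally, $X_1\le0$ is not almost surely zero, so $\gamma<0$. ∎

We use the following theorem of Sakhanenko [Sak]. For $r>2$, independent centered variables $Y_h$ with finite $r$th moments can be coupled with a standard Brownian motion $B$ so that
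$$\mathbb E\max_{k\le m}\Big|\sum_{h\le k}Y_h-B\Big(\sum_{h\le k}\operatorname{Var}Y_h\Big)\Big|^r\le C_r\sum_{h\le m}\mathbb E|Y_h|^r.\tag{9}$$
We pass to the dependent sequence $(X_i)$ by the conditioning argument of Berkes, Liu and Wu [BLW]. We include the proof because we need a moment bound rather than an almost sure one.

**Lemma 2.6.** *For $\delta>0$ and $m\ge1$, the gates can be coupled with a standard Brownian motion $B$ so that*
$$\big\|\max_{k\le m}|S_k-\sigma B(k)|\big\|_3\le C_\delta m^\delta.$$

*Proof.* Fix $r\ge\max(3,2/\delta)$ and let $l=\lceil m^{1/r}\rceil$. Call an error *negligible* if its maximum over the relevant times has $L^r$ norm at most $Clm^{1/r}$. It suffices to make only negligible errors. In particular, $O(m)$ errors that each have $L^r$ norm $O(l)$ are negligible.

*Step 1: finite dependence.* Let $X_i^{(l)}=X_i^{(l)}(P/d)$, which is a function of $G_{i-l},\dots,G_i$. By (7), replacing $X_i-\gamma$ by $X_i^{(l)}-\mathbb EX_i^{(l)}$ in $S_k$ makes a negligible error.

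Let $\sigma_l^2=\lim_kk^{-1}\operatorname{Var}\sum_{i\le k}X_i^{(l)}$. The sequence $X_i^{(h+1)}-X_i^{(h)}$ is $(h+1)$-dependent. A sum of $k$ of its terms therefore has standard deviation at most $C\sqrt{(2h+3)k}\,e^{-ch}$. Summing over $h\ge l$ gives
$$|\sigma_l-\sigma|\le Ce^{-c'l}.\tag{10}$$

*Step 2: conditioning.* Form the i.i.d. groups $g_h=(G_i)_{(h-1)l<i\le hl}$. The sum of the centered $X_i^{(l)}$ over group $h$ has the form $f(g_{h-1},g_h)$, with $\|f\|_r\le Cl$. Put
$$Y_h=f(g_{3h-3},g_{3h-2})+f(g_{3h-2},g_{3h-1})+f(g_{3h-1},g_{3h}).$$
Let $\mathcal G$ be generated by $g_0,g_3,g_6,\dots$. Given $\mathcal G$, the $Y_h$ are independent, with means $\mu_h=\mu(g_{3h-3},g_{3h})$ and variances $v_h=v(g_{3h-3},g_{3h})$.

The first and third summands of $Y_h$ are conditionally independent. So both functions are additive:
$$\mu(g,g')=\mu^-(g)+\mu^+(g'),\qquad v(g,g')=v^-(g)+v^+(g').$$
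Here $\|\mu^\pm\|_r\le Cl$ and $\|v^\pm\|_{r/2}\le Cl^2$. Being a variance, $v(g,g')$ is nonnegative whenever $g$ and $g'$ both lie in a suitable set of full measure. This includes the case $g=g'$.

Apply (9) conditionally on $\mathcal G$, using a measurable choice of optimal coupling. We obtain a Brownian motion $\tilde B$, independent of $\mathcal G$, such that $\sum_{h\le k}Y_h$ differs negligibly from
$$\sum_{h\le k}\mu_h+\tilde B\Big(\sum_{h\le k}v_h\Big).\tag{11}$$

*Step 3: independent increments.* Replace $\mu_h$ and $v_h$ in (11) by $\tilde\mu_h=\mu(g_{3h},g_{3h})$ and $\tilde v_h=v(g_{3h},g_{3h})\ge0$. By additivity, the two partial sums change only by $\mu^-(g_{3k})-\mu^-(g_0)$ and $v^-(g_{3k})-v^-(g_0)$. Since $\tilde B$ is independent of $\mathcal G$, the change in (11) has $L^r$ norm $O(l)$ for each $k$, and is negligible.

The new process is a random walk with i.i.d. centered steps of $L^r$ norm $O(l)$. By the law of total variance, its step variance is
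$$\operatorname{Var}\tilde\mu_1+\mathbb E\tilde v_1=\lim_kk^{-1}\operatorname{Var}\sum_{h\le k}Y_h=3l\sigma_l^2.$$
A second use of (9) approximates this walk by $\sigma_lB(3lk)$ with negligible error. By (10) we may replace $\sigma_l$ by $\sigma$. The oscillations of $S$ and $B$ between consecutive multiples of $3l$ are also negligible. ∎

We now return to the rectangle. Let $m=\max(k_0,\lceil N/n\rceil)$. In the coupling of Lemma 2.6, define
$$\xi=1+\eta_1+\max_{0\le a\le b\le m}\big|\log p([a+1,b])-\gamma(b-a)-\sigma(B(b)-B(a))\big|+\sup_{\substack{s,t\in[0,m]\\|s-t|\le1}}|B(t)-B(s)|.$$
This is a function of $G_1,\dots,G_m$ and $B|_{[0,m]}$ only. By (8) and Lemma 2.6, $\|\xi\|_3\le Cm^\delta$.

For $1\le b,j\le n$, the *block* $(b,j)$ consists of the gates $G_{ij}$ with $(b-1)m<i\le bm$ and the increments of $B^j$ on $[(b-1)m,bm]$. Fill the blocks with independent copies of $(G_1,\dots,G_m,B|_{[0,m]})$. This produces i.i.d. gates, independent Brownian motions and i.i.d. errors $\xi_{bj}$.

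For adjacent intervals $I<I'$, with $I'$ starting at $i$, (6) gives
$$-\eta_i\le\log p(I\cup I')-\log p(I)-\log p(I')\le\log d.$$
Cutting at block boundaries, we obtain for all real $1\le s\le t\le N$
$$\big|\log p_j(\lceil s\rceil,\lceil t\rceil)-\gamma(t-s)-\sigma(B^j(t)-B^j(s))\big|\le C\sum_{b=\lceil s/m\rceil}^{\lceil t/m\rceil}\xi_{bj}.$$

Sum this over the rows of a real path $(s_h)$. The blocks that occur form an up-right path in $\{1,\dots,n\}^2$. Rounding up maps the real paths from $z$ to $z'$ onto the lattice paths. Hence
$$\max_{z\le z'}\big|\log M(z;z')-\gamma(i'-i)-\sigma L(z;z')\big|\le C\,\Xi,\tag{12}$$
where $\Xi$ is the largest sum of the $\xi_{bj}$ along an up-right path.

We bound $\Xi$ by a standard argument; compare [Mar]. Let $\Xi_x$ be the largest number of blocks with $\xi_{bj}>x$ on one path, and let $u=\mathbb P(\xi>x)$. Then $\Xi_x\le2n$. For $k\le2n$, counting chains of $k$ blocks gives
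$$\mathbb P(\Xi_x\ge k)\le\binom{n+k-1}k^2u^k\le\big(9n\sqrt u/k\big)^{2k}.$$
Thus $\mathbb P(\Xi_x\ge k)\le\min(1,81n^2u/k^2)$, and $\mathbb E\,\Xi_x\le18n\sqrt u$. Since $\Xi\le\int_0^\infty\Xi_x\,dx$,
$$\mathbb E\,\Xi\le18n\int_0^\infty\mathbb P(\xi>x)^{1/2}dx\le54n\|\xi\|_3\le Cn(N/n)^\delta.$$
Together with (12), this proves Proposition 1.9. ∎

### 2.3. Proofs of Corollary 1.5 and Theorem 1.6

*Proof of Corollary 1.5.* Let $\ell=|\Lambda|$. The inputs are maximally mixed, and so are the outputs. By purity, $\rho_{\mathsf a\mathsf a'\mathsf b}$ has the same nonzero spectrum as $\rho_{\mathsf b'}$. Hence $\rho_{\mathsf a\mathsf a'\mathsf b}\le q^{1-\ell}$ and $H(\mathsf a\mathsf a'\mathsf b)=(\ell-1)\log q$.

Put $Y=q^{\ell-2}\rho_{\mathsf a'\mathsf b}$. Tracing out $\mathsf a$ shows that $0\le Y\le1$. Moreover,
$$q^2\tau(Y)=1,\qquad\mathcal I_{N,n}=-q^2\tau(Y\log Y).$$

Let $O$ and $O'$ run over the $q^2$ Weyl unitaries at the sites of $\mathsf a$ and $\mathsf b$. The identity of [HQRY] states that
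$$q^{-4}\sum_{O,O'}\tau\big(\mathcal UO\mathcal U^*\,O'\,\mathcal UO^*\mathcal U^*\,O'^*\big)=q^{\ell-2}\operatorname{tr}\rho_{\mathsf a'\mathsf b}^2.$$
The right side equals $q^2\tau(Y^2)$. Expanding the commutators, we get
$$\varepsilon:=q^2\tau\big(Y(1-Y)\big)=\frac1{2q^4}\sum_{O,O'}\mathcal C^{O,O'}_{N,n}.$$
Terms with a scalar observable vanish. Proposition 1.8 compares each remaining term with the same variable $M$. Therefore $\log\varepsilon$ satisfies parts (a) and (c) of Theorem 1.3.

For $0\le y\le1$ and $0<u\le1/4$, treating the cases $y\ge u$ and $y<u$ separately gives
$$y(1-y)\le-y\log y\le\big(2y(1-y)+u\big)\log(1/u).$$
With $u=\varepsilon/q^2$ this yields $\varepsilon\le\mathcal I_{N,n}\le3\varepsilon\log(q^2/\varepsilon)$. So $\log\mathcal I_{N,n}-\log\varepsilon=O(\log N)$ in probability, which is negligible on both scales. ∎

*Proof of Theorem 1.6.* Write $y_z=e^{\beta W_z+\mathrm i\theta_z(W_z)}$. The function $|1-e^x|^{-1/2}$ is locally integrable, and it is bounded on $|x|\ge1$. Since $W_z$ has a bounded density,
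$$\sup_{a\in\mathbb C}\mathbb E|1+a/y_z|^{-1/2}\le\sup_{a\in\mathbb C}\mathbb E\big|1-|a|e^{-\beta W_z}\big|^{-1/2}\le C.\tag{13}$$

Fix a path $\pi$ with distinct corners $z_1,\dots,z_m$, where $m\le2n$. Let $Z_l$ be the part of $Z_{N,n}$ coming from paths through $z_1,\dots,z_l$. Then $Z_0=Z_{N,n}$, and $Z_m$ is the weight of $\pi$. Splitting $Z_{l-1}$ according to whether a path visits $z_l$ gives
$$Z_{l-1}/Z_l=1+a_l/y_{z_l},$$
where $a_l$ does not depend on $y_{z_1},\dots,y_{z_l}$. Downward induction shows that all $Z_l$ are almost surely nonzero. Integrating $y_{z_1},y_{z_2},\dots$ in this order and using (13), we get $\mathbb E|Z_m/Z_0|^{1/2}\le C^{2n}$.

Let $L^W=\max_\pi\sum_{z\in\pi}W_z$. We sum over paths as in (4) for the lower bound on $|Z_{N,n}|$, and use the triangle inequality for the upper bound. This gives
$$\mathbb E\big|\log|Z_{N,n}|-\beta L^W\big|\le Cn\log(2N/n),$$
uniformly in the phases. The right side is $o(\sqrt Nn^{-1/6})$. By [BM, Theorem 1], $(L^W-2\sqrt{Nn})/(\sqrt Nn^{-1/6})$ converges in law to $F_{\rm GUE}$ for $0<\alpha<\frac37(1-\frac2r)$. ∎
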